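# On the Optimal Stability of Deterministic Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—Empirical Risk Minimization on a finite class is exponentially stable when the risk minimizer is unique. Otherwise, resampling one of its $m$ examples changes its output with probability of order $m^{-1/2}$. This paper determines how much of that instability is forced on every learner. For a class of VC-dimension $d$, the best distribution-free stability of a deterministic learner with excess risk $\epsilon$ is $\Theta(\log m/m+d/(\epsilon m))$. For symmetric learners on finite input spaces it is $\Theta(m^{-1/2}+d/(\epsilon m))$, once $\epsilon$ exceeds $m^{-1/2}$ by a polylogarithmic factor. All constants are absolute, so a universally consistent symmetric rule can be as stable, up to a constant factor, as a vote between two constant classifiers. For fixed distributions on a countable space, symmetric learning has exactly two phases, $e^{-o(m)}$ and $o(m^{-1/2})$, separated by the existence of an infinite Littlestone tree.

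## I. Introduction

The oldest notion of algorithmic stability, going back to Devroye and Wagner [8], asks how likely a learner is to change its hypothesis when one example is replaced. Kutin and Niyogi [12] built a theory of generalization on this notion and its relaxations. Their main bound needs the probability of change to be exponentially small. They showed that Empirical Risk Minimization (ERM) on a finite class meets this requirement when the risk minimizer is unique. Rubinstein and Simma [15] confirmed their conjecture that several risk minimizers slow the rate to $m^{-1/2}$.

These results concern one algorithm. They leave open whether every learner must be this unstable, and Kutin and Niyogi asked whether stability can be boosted. We answer both questions. At worst-case excess risk $\epsilon$, the optimal distribution-free probability of change has order

$$\frac{\log m}{m}+\frac{d}{\epsilon m}\quad\text{for deterministic learners,}\qquad \frac1{\sqrt m}+\frac{d}{\epsilon m}\quad\text{for symmetric ones}$$

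(Theorems 3.2, 4.3 and 5.3). The lower bounds hold for CV-stability and arbitrary outputs. The upper bounds hold for the stronger weak hypothesis stability and proper outputs.

Thus ERM, whose rate is $\sqrt{d/m}$, is optimally stable at the minimax accuracy $\epsilon\asymp\sqrt{d/m}$. At lower accuracy the factor $\sqrt d$ can be removed entirely. The remaining $m^{-1/2}$ is the price of ignoring the order of the sample, and even a learner that uses the order pays $\log m/m$. Theorem 6.1 then locates the distribution-dependent phase transition. It is governed neither by the number of risk minimizers nor by the VC-dimension.

Earlier ways of stabilizing a learner relax the problem. Subsampling gives stability on average over the replaced index, or with external randomness [16]. Ensembling makes real-valued outputs move little, but does not keep them unchanged [1], [17]. Minimax trade-offs for estimation problems are studied in [5]. The closest result is that of Dagan and Feldman [6], who obtain the term $d/(\epsilon m)$, up to logarithms, for the uniform stability of a randomized prediction at a single point.

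The learners of [12], [15] have no coins. Our main task is therefore to draw the necessary randomness from the sample itself, stably and under every distribution. The symmetric construction is not explicit, and we leave open whether its uniform accuracy guarantee extends to infinite input spaces.

## II. Preliminaries

The input space $\mathcal X$ is standard Borel, $\mathcal Y=\{-1,1\}$, and $\mathcal Z=\mathcal X\times\mathcal Y$ carries a fixed measurable linear order. We use the loss $\ell(h,(x,y))=\mathbf 1[h(x)\ne y]$, with risk $\mathrm R_D$ and empirical risk $\mathrm R_s$. For a class $\mathcal H$ put $\mathrm R_D^\star=\inf_{h\in\mathcal H}\mathrm R_D(h)$.

Throughout, $S=(Z_1,\dots,Z_m)$ and $U$ are independent draws from $D$. The sample $S^{i,u}$ has $u$ in place of $Z_i$, and $S^-=(Z_1,\dots,Z_{m-1})$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

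A *learner* $\mathcal A$ is a deterministic measurable map $s\mapsto f_s$ from finite samples to classifiers. It is *proper* if always $f_s\in\mathcal H$, and *symmetric* if $f_s$ does not depend on the order of $s$.

*Definition 2.1:* The *weak hypothesis instability* and the *CV-instability* of $\mathcal A$ are

$$\delta^{\rm wh}_m(\mathcal A,D)=\max_{i\in[m]}\Pr(f_S\ne f_{S^{i,U}}),\qquad \delta^{\rm cv}_m(\mathcal A,D)=\max_{i\in[m]}\Pr\big(\ell(f_S,U)\ne\ell(f_{S^{i,U}},U)\big).$$

When $D$ is omitted we take the supremum over $D$.

These are the least $\delta$ for which $\mathcal A$ is weakly $(0,\delta)$-hypothesis-stable, respectively $(0,\delta)$-CV-stable, in the sense of [12]. Training stability lies between the two, so our rates hold for it as well. For any symmetric statistic $G$ the triangle inequality gives

$$\Pr\big(G(S)\ne G(S^{i,U})\big)\le2\Pr\big(G(S^-)\ne G(S)\big).\tag{1}$$

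*Definition 2.2:* A learner is *$\epsilon$-accurate* at sample size $m$ if $\mathbb E\,\mathrm R_D(f_S)\le\mathrm R^\star_D+\epsilon$ for all $D$. It is *consistent* if $\limsup_m\mathbb E\,\mathrm R_D(f_S)\le\mathrm R_D^\star$ for each $D$.

The known phase transition, which we do not use in any proof, reads as follows.

*Theorem 2.3 ([12], [15]):* Let $\mathcal A$ perform ERM on a finite class, with almost surely equal hypotheses identified. If $D$ has a unique risk minimizer, then $\delta_m^{\rm wh}(\mathcal A,D)=e^{-\Omega(m)}$. Otherwise $\delta^{\rm cv}_m(\mathcal A,D)$ is $O(m^{-1/2})$ and not $o(m^{-1/2})$.

We do use the following form of the Kahn–Kalai–Linial theorem.

*Theorem 2.4 ([3]):* Let $\Omega$ be a finite probability space and let $g:\Omega^m\to\mathcal Y$ take each value with probability $1/2$. Then for some $i$, the map $z\mapsto g(S^{i,z})$ is non-constant with probability at least $c\ln m/m$.

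We also need two standard inequalities. A countable class of VC-dimension $d\geq1$ satisfies [7]

$$\mathbb E\sup_{h\in\mathcal H}|\mathrm R_S(h)-\mathrm R_D(h)|\le C\sqrt{d/m}.\tag{2}$$

An empirical distribution function satisfies $\Pr(\|F_m-F\|_\infty>t)\le2e^{-2mt^2}$, the DKW inequality [13].

In Sections IV and V the class $\mathcal H=\{h_1,h_2,\dots\}$ is countable. This covers every class whose members are pointwise limits of sequences from a countable subclass.

## III. Lower Bounds for Accurate Learners

An accurate learner must be undecided under some distribution, and an undecided learner is unstable.

*Lemma 3.1:* For $k\ge2$ and $\gamma>0$ there are $c',m_0>0$ with the following property. Let $D$ be supported on $k$ examples, each of probability at least $\gamma$, and let $u$ be one of them. Let $m\ge m_0$, and let $g:\mathcal Z^m\to\mathcal Y$ satisfy $\Pr(g(S)=1)=1/2$. Then for some $i$,

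$$\Pr\big(g(S)\ne g(S^{i,u})\big)\ge c'\ln m/m.$$

If $g$ is symmetric, this probability is at least $c'/\sqrt m$.

*Proof:* Take $i$ from Theorem 2.4. When $z\mapsto g(S^{i,z})$ is non-constant, it differs from $g(S^{i,u})$ at some $z$. The example $Z_i$ equals that $z$ with probability at least $\gamma$. This proves the first claim.

A symmetric $g$ is a function of the count vector $n=(n_z)_{z\ne u}$. Let $B\subset\mathbb Z^{k-1}$ be a cube of side at most $10\sqrt m$ that contains all lattice points within $\ell_\infty$-distance $4\sqrt m$ of $\mathbb En$. Chebyshev's inequality gives $\Pr(n\notin B)\le1/16$.

Constants in the rest of this proof may depend on $k$ and $\gamma$. By Stirling's formula, for large $m$ every point of $B$ has probability within a constant factor of $1/|B|$. Hence each value of $g$ occupies a constant fraction of $B$.

By the Efron–Stein inequality for the uniform measure on $B$, there is a direction $z$ in which $g$ is non-constant on a constant fraction of the lines. So $\Omega(|B|/\sqrt m)$ points $n\in B$ have $g(n)\ne g(n-e_z)$, and their total probability is $\Omega(m^{-1/2})$. Given such counts, $Z_i=z$ with probability $n_z/m\ge\gamma/2$. In that case $S^{i,u}$ has counts $n-e_z$. $\square$

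*Theorem 3.2:* Let $\mathcal H$ shatter $d\ge1$ points, and let $\mathcal A$ be $\epsilon$-accurate at sample size $m\ge C$, with $\epsilon\le1/80$. Then

$$\delta_m^{\rm cv}(\mathcal A)\ge c\Big(\frac{\ln m}m+\frac d{\epsilon m}\Big),\qquad\text{and}\qquad \delta_m^{\rm cv}(\mathcal A)\ge c\Big(\frac1{\sqrt m}+\frac d{\epsilon m}\Big)\ \text{ if $\mathcal A$ is symmetric.}$$

If $\mathcal A$ is merely consistent, the same bounds without the term $d/(\epsilon m)$ hold for all large $m$.

*Proof:* Let $x_1,\dots,x_d$ be shattered. First put all the mass on $x_1$, with $\Pr(Y=1)=p$. Under either hypothesis on $\mathcal A$, the probability that $f_S(x_1)=1$ is below $1/2$ at $p=1/4$ and above $1/2$ at $p=3/4$. It therefore equals $1/2$ at some intermediate $p$. Lemma 3.1, with $k=2$ and $\gamma=1/4$, gives the first term of each bound.

For the second term write $\delta=\delta_m^{\rm cv}(\mathcal A)$ and $a=20\epsilon\le1/4$. For $\theta\in[-a,a]^d$, let $X$ be uniform on the shattered set, with $\Pr(Y=1\mid x_j)=1/2+\theta_j$. Differentiating the polynomial $F_j(\theta)=\Pr(f_S(x_j)=1)$ gives

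$$\partial_jF_j=\frac1d\sum_{i=1}^m\sum_{y\in\mathcal Y}y\Pr\big(f_{S^{i,(x_j,y)}}(x_j)=1\big)\le\frac1d\sum_{i=1}^m\sum_{y\in\mathcal Y}\Pr\big(f_{S^{i,(x_j,y)}}(x_j)\ne f_S(x_j)\big).$$

Each example $(x_j,y)$ has probability at least $1/(4d)$, so $\sum_j\partial_jF_j\le4m\delta$.

Now draw the $\theta_j$ independently with density $w(t)=(a-|t|)/a^2$. Let $e(t)$ be the average over $j$ of $\Pr(f_S(x_j)\ne\operatorname{sgn}t\mid\theta_j=t)$. Integration by parts yields

$$4m\delta\ge\sum_j\mathbb E\,\partial_jF_j=\frac d{a^2}\Big(a-\int_{-a}^ae(t)\,dt\Big).$$

Accuracy gives $\int2|t|w(t)e(t)\,dt\le\epsilon$, and $2|t|w(t)\ge0.18$ when $0.1a\le|t|\le0.9a$. Hence $\int e\le0.4a+\epsilon/0.18\le0.7a$, and so $\delta\ge d/(300\epsilon m)$. $\square$

## IV. Learners That Use the Order of the Sample

Let $\mathcal E(s)$ be the first empirical risk minimizer in the enumeration of $\mathcal H$. The next lemma rests on the familiar fact that adding an example cannot increase the loss of ERM on that example [14].

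*Lemma 4.1:* There is an absolute constant $C_0$ such that, for $n\ge0$ and $(T,U)\sim D^{n+1}$, both $\mathbb E\,\mathrm R_D(\mathcal E(T))-\mathrm R_D^\star$ and $\Pr(\mathcal E(T)\ne\mathcal E(T,U))$ are at most $C_0\sqrt{d/(n+1)}$.

*Proof:* The first bound follows from (2). Put $h=\mathcal E(T)$ and $h'=\mathcal E(T,U)$. Adding the two optimality conditions gives $\ell(h,U)\ge\ell(h',U)$. If equality holds, each hypothesis is a minimizer for both samples, and so $h=h'$. Therefore

$$\mathbf 1[h\ne h']=\ell(h,U)-\ell(h',U).$$

By exchangeability the expectation is $\mathbb E\,\mathrm R_D(h)-\mathbb E\,\mathrm R_{(T,U)}(h')$. Now apply the first bound and (2). $\square$

We will run ERM on one short block of the sample, elected by the rest of the sample. For fair bits, the tribes function of Ben-Or and Linial [2] shows that a decision can be made with influences $O(\log m/m)$. We need an election that works for an unknown distribution with arbitrary atoms.

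Let $M$ be prime and write $W\in\mathcal Z^M$ around a cycle indexed by $\mathbb Z_M$. If $W$ is not constant, its $M$ rotations are distinct. The *leader* of $W$ is then the starting position of the lexicographically greatest rotation. A constant word has leader $0$.

*Lemma 4.2:* For every $D$ and $i$, if $W\sim D^M$, then the leaders of $W$ and $W^{i,U}$ differ with probability at most $(8\ln M+8)/M$.

*Proof:* Put $p(z)=D(\{z\})$. Since $p^{M-1}(1-p)\le1/M$,

$$\sum_zp(z)^M(1-p(z))\le1/M.\tag{3}$$

So the event that the two words differ and one of them is constant has probability at most $2/M$.

For non-constant $W$, take the shortest prefix of the greatest rotation that is a prefix of no other rotation. Let $P$ be its set of positions, and put $P=\emptyset$ for constant $W$. Lowering a letter outside $P$ leaves this prefix intact and can only lower its competitors, so it preserves the leader.

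The pair $(W,W^{i,U})$ is exchangeable. The probability that both words are non-constant and have different leaders is thus at most

$$2\Pr(i\in P,\ U<W_i)\le\frac2M\,\mathbb E\sum_{j\in P}(1-p(W_j)),\tag{4}$$

where we used invariance under rotation.

Call the sum of $1-p$ over the letters of a word its *weight*. For $a\in\mathbb Z_M$ and $1\le r\le M/2$, let $G_{a,r}$ be the weight of the longest word of length at most $\lceil M/2\rceil$ that starts at both $a$ and $a+r$. For $j<\lceil M/2\rceil$, the letter $W_{a+r+j}$ is independent of $W_a,\dots,W_{a+r+j-1}$. As $pe^{1-p}\le1$, the products

$$\prod_{j<l}\mathbf 1[W_{a+r+j}=W_{a+j}]\,e^{1-p(W_{a+j})},\qquad0\le l\le\lceil M/2\rceil,$$

form a nonnegative supermartingale started at $1$. The maximal inequality gives $\Pr(G_{a,r}\ge t)\le e^{-t}$, and so $\mathbb E\max_{a,r}G_{a,r}\le2\ln M+1$.

Without its last letter, the word on $P$ starts at two different positions. Cutting it in half shows that the word on $P$ has weight at most $1+2\max_{a,r}G_{a,r}$. Substituting in (4) completes the proof. $\square$

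*Theorem 4.3:* Let $m\ge8$ and $1\le n\le m/2$. For every learner $\mathcal A$ there is a learner $\mathcal A'$ on $m$ examples such that, for every $D$, its output has the same law as that of $\mathcal A$ on $n$ examples, and

$$\delta_m^{\rm wh}(\mathcal A',D)\le\frac Cm\big(\ln m+n\,\delta_n^{\rm wh}(\mathcal A,D)\big).$$

In particular, if $\mathcal H$ has VC-dimension $d\ge1$ and $C\sqrt{d/m}\le\epsilon\le1$, then some proper $\epsilon$-accurate learner has

$$\delta_m^{\rm wh}\le C\Big(\frac{\ln m}m+\frac d{\epsilon m}\Big).$$

*Proof:* Choose a prime $M\in[m/4,m/2]$ and let $W$ consist of the first $M$ examples. From the others form $L=\lfloor m/(2n)\rfloor$ disjoint blocks of size $n$. Run $\mathcal A$ on the block whose index is the leader of $W$ modulo $L$. This block has law $D^n$.

Lemma 4.2 covers the indices in $W$. Given that $W$ is non-constant, its leader is uniform, so each block is chosen with probability at most $1/L+1/M\le8n/m$. Replacing an example in a block therefore changes the output with probability at most

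$$\frac{8n}m\,\delta_n^{\rm wh}(\mathcal A,D)+\Pr(W\text{ is constant})\Pr(Z_1\ne U).$$

Since $\Pr(Z_1\ne U)\le2(1-p(z))$ for every $z$, the last term is at most $2/M$ by (3).

For the second claim take $\mathcal A=\mathcal E$ and $n=\lceil C_0^2d/\epsilon^2\rceil$, and apply Lemma 4.1 and (1). $\square$

With $n=\lceil\ln m\rceil$, the theorem turns any consistent learner into one with $\delta_m^{\rm wh}\le C\ln m/m$. By Theorem 3.2, no stability boosting procedure can do better.

## V. Symmetric Learners

A symmetric learner sees only counts and cannot elect a block. We treat two kinds of sample separately. One with few distinct examples is rounded, and one with many distinct examples supplies its own random seed.

As in the deterministic rounding of Hoza and Klivans [11], we use the first shift of a grid that avoids the data. The new point is that the instability of this choice does not grow with the number of coordinates.

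Let $\mathcal X$ be countable, $\mathcal X_0\subseteq\mathcal X$ and $K\ge1$, and suppose that $\tau=6\sqrt{m\ln m}\le m/10$. We use the following terms.

- The *margin* of $x$ in a sample $s$ is $\Delta_x(s)=\sum_iy_i\mathbf 1[x_i=x]$.
- The *windows* are any fixed collection of intervals $V_k=((4k+1)\tau,(4k+3)\tau]$, $k\in\mathbb Z$, contained in $[-3m/4,3m/4]$. The window $V_k$ has *color* $k\bmod K$.
- A color is *free* if none of its windows contains a margin $\Delta_x(s)$ with $x\in\mathcal X_0$. We let $T(s)$ be the least free color, or $K$ if there is none.
- The *summary* $Q(s)$ records $T(s)$ and, for each $x\in\mathcal X_0$, the number of windows of color $T(s)$ below $\Delta_x(s)$.

Put $\mu_x=\mathbb E\,Y\mathbf 1[X=x]$. Call $x\in\mathcal X_0$ *critical* if $m\mu_x$ is within $\tau/2$ of an endpoint of a window. Let $\pi$ be the total probability of the critical points.

*Lemma 5.1:* For every $D$, we have $\Pr(Q(S)\ne Q(S^{i,U}))\le C\sqrt{\pi/m}+4/m$.

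*Proof:* Clip each margin to $[m\mu_x-\tau/2,m\mu_x+\tau/2]$. Identifying $\mathcal Z$ with a set of integers, we have $|\Delta_x-m\mu_x|\le4m\|F_m-F\|_\infty$. By the DKW inequality, clipping alters neither $S$ nor $S^{i,U}$ except with probability $4/m$.

From now on all margins are clipped. Each ranges over an interval shorter than a window, so $Q$ is a function of $T$. By (1) it suffices to bound $\eta=\Pr(T(S^-)\ne T(S))$.

We begin with a general inequality. Let $G$ be a symmetric statistic with finitely many values. Let $\phi_t:\mathcal Z\to[-1,1]$ be functions with disjoint supports of total probability at most $\pi$, whose means lie in an interval of length $\beta$. Then

$$\mathbb E\big[\phi_{G(S^-)}(Z_m)-\phi_{G(S)}(Z_m)\big]\le\beta\Pr\big(G(S^-)\ne G(S)\big)+\sqrt{\pi/m}.\tag{5}$$

Indeed, write $D\phi$ and $\hat D\phi$ for the true mean and the mean over $S$. By independence and exchangeability the left side equals

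$$\mathbb E\big[D\phi_{G(S^-)}-D\phi_{G(S)}\big]+\mathbb E\,(D-\hat D)\phi_{G(S)}.$$

The second term is at most $\big(\sum_t\operatorname{Var}(\phi_t)/m\big)^{1/2}\le\sqrt{\pi/m}$, because the supports are disjoint. This proves (5).

Only the margin of a critical point can enter or leave a window, and it can cross only one endpoint. Give each critical $x$ the color of that window. Put $\chi(x,y)=y$ if the endpoint is a lower one and $\chi(x,y)=-y$ if it is an upper one. Adding an example with $\chi=1$ can only move the margin into the window. Adding one with $\chi=-1$ can only move it out.

Give $x$ the weight $|\mu_x|$. The weights sum to at most $1$, and each critical point has weight at most $4/5$. Call a color *heavy* if its critical points have total weight above $1/4$, and *light* otherwise.

For a light color $t$, let $\phi_t$ equal $\chi$ on the critical points of that color and vanish elsewhere. For all other $t$, including $K$, put $\phi_t=0$. Suppose $Z_m$ falls on a critical point of light color $t$. If $\chi(Z_m)=1$, then $T$ can change only by leaving the value $t$. If $\chi(Z_m)=-1$, it can change only by taking that value. Hence $\phi_{T(S^-)}(Z_m)-\phi_{T(S)}(Z_m)$ is exactly the indicator that $T$ changes through a point of light color. By (5) this event has probability at most $\eta/2+\sqrt{\pi/m}$.

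There are at most three heavy colors. Split the critical points of each into two groups of weight at most $4/5$, by taking points in decreasing order of weight until their total reaches $1/5$. For a group $J$, let $G_J$ indicate that no margin from $J$ lies in a window. Take $\phi_0=0$, and let $\phi_1$ be $\chi$ restricted to $J$.

The difference in (5) is then the indicator that $G_J$ changes, and $\beta\le4/5$. So $G_J$ changes with probability at most $5\sqrt{\pi/m}$. Any change of $T$ through a point of $J$ changes $G_J$. Summing over at most six groups gives $\eta\le\eta/2+31\sqrt{\pi/m}$, as required. $\square$

We turn to the seed. Let $\mathcal Z$ be finite, let $b\ge\max\{2,\ln m\}$ be an integer, and suppose that $K=b^3\le\sqrt m$. A sample is *wide* if it has at least $K$ distinct examples, and *narrow* otherwise. An example that occurs $n_z\ge1$ times has *level* $\lfloor\sqrt{n_z}\rfloor$. Rank the examples that occur by increasing level, breaking ties by the order on $\mathcal Z$.

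The *seed* $\sigma(s)$ of a wide sample lists the first $b$ examples in this ranking, together with their levels. For a narrow sample put $\sigma(s)=\bot$.

*Lemma 5.2:* There is an absolute constant $c_0<1$ such that, for every $D$ and every $\omega\ne\bot$,

$$\Pr(\sigma(S)=\omega)\le3\sqrt m\,c_0^{\,b}\qquad\text{and}\qquad\Pr\big(\sigma(S)\ne\sigma(S^{i,U})\big)\le C/\sqrt m.$$

*Proof:* Let $c_0$ be the supremum of $\Pr(\lfloor\sqrt N\rfloor=v)$ over integers $v\ge1$ and Poisson variables $N$. For large means, $\sqrt N$ is asymptotically normal with variance $1/4$. For bounded means, $\Pr(N=0)$ is bounded below. Thus $c_0<1$.

The counts of $S$ are independent Poisson variables conditioned to have sum $m$, an event of probability at least $1/(3\sqrt m)$. A value of the seed prescribes $b$ positive levels. This gives the first bound.

For the second bound we may take $m$ large and use (1). Suppose $\sigma(S^-)\ne\sigma(S)$. If $Z_m$ occurs only once in $S$, then either it belongs to the seed of $S$, or $S$ has exactly $K$ distinct examples. By exchangeability this has probability at most $(b+K)/m\le2/\sqrt m$.

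Otherwise $Z_m$ belongs to the seed of $S^-$, at some level $v\ge1$, and occurs exactly $(v+1)^2-1$ times in $S^-$. At least $K/2$ examples have level $v$ or more, so $v\le v^*=\sqrt{2m/K}$. An example of probability above $1/2$ has so small a count with probability $e^{-\Omega(m)}$.

The other examples can be split into at most three groups of probability at most $1/2$, by merging groups for as long as this is possible. Fix a group $J$. For $z\in J$, let $E_z$ be the event that, in $S^-$, the example $z$ ranks among the first $b$ of $J$ and has count $(v+1)^2-1$ for some $1\le v\le v^*$. With $\lambda_z=(m-1)D(\{z\})$, it remains to show that

$$\sum_{z\in J}\lambda_z\Pr(E_z)\le C\sqrt m.\tag{6}$$

These events involve only the counts in $J$. The law of those counts has density at most $C$ with respect to independent Poisson counts $N_z$ of means $\lambda_z$. This is because the total Poisson count outside $J$ has mean at least $(m-1)/2$, and hence has no atom larger than $C/\sqrt m$. So we may prove (6) in the Poisson model.

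Put $a=\sqrt{\ln m}$. The levels with $v+1+a<\sqrt{\lambda_z}$ contribute at most $\Pr(\sqrt{N_z}\le\sqrt{\lambda_z}-a)\le e^{-a^2}=1/m$ to $\Pr(E_z)$, by the Chernoff bound.

For any other level and $v^2<k<(v+1)^2$,

$$\frac{\Pr(N_z=k-1)}{\Pr(N_z=k)}=\frac k{\lambda_z}\ge\rho:=\Big(\frac v{v+1+a}\Big)^2.$$

Since $\rho^{2v+1}\le1/2$ and $1-\rho\le2(1+a)/(v+1+a)$, we have $\sum_{j=0}^{2v}\rho^j\ge(v+1+a)/(4(1+a))$. Consequently

$$\lambda_z\Pr\big(N_z=(v+1)^2-1\big)\le4(1+a)(v^*+1+a)\Pr\big(\lfloor\sqrt{N_z}\rfloor=v\big).$$

Given the level of $z$, its rank is independent of its exact count. At most $b$ examples rank among the first $b$. The sum in (6) is therefore at most $4b(1+a)(v^*+1+a)+1$. This is $O(\sqrt m)$, because $a^2\le b$ and $K=b^3\le\sqrt m$. $\square$

The seed will index a fixed table of coin tosses. Taking randomness from the input is an idea of Goldreich and Wigderson [9]. Here the seed need not be independent of the rest of the sample.

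*Theorem 5.3:* Let $\mathcal X$ be finite, let $\mathcal H$ have VC-dimension $d\ge1$, and put $\Lambda=\ln(m\log_2|\mathcal Z|)$. If $C(\sqrt d+\Lambda^7)/\sqrt m\le\epsilon\le1$, then some proper, symmetric, $\epsilon$-accurate learner has

$$\delta_m^{\rm wh}\le C\Big(\frac1{\sqrt m}+\frac d{\epsilon m}\Big).$$

*Proof:* Take $b=\lceil C_1\Lambda\rceil$, with $C_1\geq1$ so large that $3\sqrt m\,c_0^{\,b}\le1/(m^6\log_2|\mathcal Z|)$, and put $K=b^3$. The condition on $\epsilon$ ensures that $K\le\sqrt m$, $4K\tau\le m/4$ and $8K^2\tau/m\le\epsilon/4$.

*Narrow samples.* Define $Q$ with $\mathcal X_0=\mathcal X$ and all windows contained in $[-3m/4,3m/4]$. A narrow sample has fewer than $K$ nonzero margins, so some color is free. For each summary of a narrow sample, fix one narrow representative. On input $s$, output $\mathcal E(s')$, where $s'$ represents $Q(s)$.

At each $x$, the margins in $s$ and $s'$ either differ by at most $4K\tau$, or have the same sign and both exceed $m/2$ in absolute value. In the latter case $x$ outweighs all other points together in both samples, so $\mathcal E(s)$ and $\mathcal E(s')$ agree at $x$.

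Fewer than $2K$ points occur in the two samples. Using $\mathrm R_s(h)=\frac12-\frac1{2m}\sum_xh(x)\Delta_x(s)$ and the optimality of $\mathcal E(s')$ on $s'$, we get

$$\mathrm R_s(\mathcal E(s'))-\mathrm R_s(\mathcal E(s))\le8K^2\tau/m\le\epsilon/4.$$

By (2), narrow samples contribute at most $\epsilon/2$ to the expected excess risk.

*Wide samples.* Put $q=16C_0^2d/(\epsilon^2m)\le1$. Let $\xi=(\xi_{z,l})_{z\in\mathcal Z,\,l\le m}$ be independent Bernoulli variables of mean $q$. Let $s[\xi]$ be the sample with $\sum_{l\le n_z}\xi_{z,l}$ copies of each $z$. For fixed $\xi$ this is a symmetric function of $s$. For random $\xi$ it has the law obtained by keeping each example independently with probability $q$.

If $B\sim\mathrm{Bin}(n,q)$, then $\mathbb E(B+1)^{-1}\le1/((n+1)q)$. The coin attached to an added example is independent of those already used. Lemma 4.1 and (1) therefore give

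$$\mathbb E\,\mathrm R_D(\mathcal E(S[\xi]))-\mathrm R_D^\star\le\epsilon/4,\qquad\Pr\big(\mathcal E(S[\xi])\ne\mathcal E(S^{m,U}[\xi])\big)\le q\epsilon/2.\tag{7}$$

Draw an independent copy $\xi^\omega$ of $\xi$ for each possible seed $\omega\ne\bot$. On a wide sample, output $\mathcal E(s[\xi^{\sigma(s)}])$.

*Fixing the table.* For a fixed $D$, define the following functions of $\xi^\omega$:

$$A_\omega=\Pr_{S,U}\big(\sigma(S)=\omega,\ \mathcal E(S[\xi^\omega])\ne\mathcal E(S^{m,U}[\xi^\omega])\big),$$

$$B_\omega=\mathbb E_S\,\mathbf 1[\sigma(S)=\omega]\big(\mathrm R_D(\mathcal E(S[\xi^\omega]))-\mathrm R_D^\star\big).$$

Each lies in $[0,\Pr(\sigma(S)=\omega)]$, and different seeds give independent variables. By (7), $\mathbb E\sum A_\omega\le q\epsilon/2$ and $\mathbb E\sum B_\omega\le\epsilon/4$. By Lemma 5.2 and Hoeffding's inequality, each sum exceeds its mean by $1/m$ with probability at most $\exp(-2m^4\log_2|\mathcal Z|)$.

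There are at most $|\mathcal Z|^{m^3}$ empirical distributions of $m^3$ examples. We can thus fix one table for which neither deviation occurs for any of them. The learner is now deterministic.

Under each of these distributions its excess risk is at most $3\epsilon/4+1/m$. Its output can change only if the seed changes, or $Q$ changes, or one of the events in the $A_\omega$ occurs. By Lemmas 5.1 and 5.2, its instability is at most $C/\sqrt m+q\epsilon/2$.

Finally let $D$ be arbitrary, and let $\hat D$ be the empirical distribution of $m^3$ draws from $D$. Drawing $m+1$ times from $\hat D$ repeats an index with probability at most $1/m$, and otherwise produces a sample from $D^{m+1}$. Instability and expected risk are both probabilities of events about $m+1$ examples, and $\mathbb E\,\mathrm R^\star_{\hat D}\le\mathrm R^\star_D$. Both guarantees therefore pass to $D$ with a loss of $1/m$. $\square$

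*Corollary 5.4:* Every countable class, on any input space and of any VC-dimension, has a proper, symmetric, consistent learner with $\delta_m^{\rm wh}\le C/\sqrt m$ for all $m$. In particular, some symmetric learner with this stability converges to the Bayes risk under every distribution.

*Proof:* Apply Theorem 5.3 to the first $m$ hypotheses, representing each input by their values on it. Then $d\le\log_2m$ and $\Lambda=O(\ln m)$, so we may take $\epsilon=C\ln^7m/\sqrt m$. If $d=0$, or $m$ is too small for the theorem to apply, output $h_1$.

For the last claim use the $\pm1$ indicators of a countable algebra that generates the Borel sets. Their infimal risk is the Bayes risk. $\square$

## VI. The Phase Transition for Arbitrary Classes

We now let $m\to\infty$ with $D$ fixed, as in Theorem 2.3. An *infinite Littlestone tree* for $\mathcal H$ is an infinite complete binary tree whose nodes are labeled by inputs. The two edges below each node are labeled $-1$ and $1$, and the examples along every finite path from the root are realized by a member of $\mathcal H$.

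Such trees are known to govern distribution-dependent rates for the risk [4], [10]. They also govern stability.

*Theorem 6.1:* Let $\mathcal X$ be countable and let $\mathcal H$ be any class with $|\mathcal H|\ge2$.

1. Suppose $\mathcal H$ has no infinite Littlestone tree. For every $\psi(m)=o(m)$, some consistent symmetric learner has $\delta_m^{\rm wh}(\mathcal A,D)\le e^{-\psi(m)}$ for each $D$ and all large $m$. Conversely, every consistent learner has $\delta_m^{\rm cv}(\mathcal A,D)\ge e^{-o(m)}$ for some $D$.
2. Suppose $\mathcal H$ has an infinite Littlestone tree. Some consistent symmetric learner has $\delta_m^{\rm wh}(\mathcal A,D)=o(m^{-1/2})$ for each $D$. Conversely, for every consistent symmetric learner and every $r(m)=o(m^{-1/2})$, some $D$ has $\delta_m^{\rm cv}(\mathcal A,D)\ge r(m)$ infinitely often. Without symmetry, this converse holds for every $r(m)=o(\log m/m)$.

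*Proof:* Suppose there is no tree. Then the closure $\bar{\mathcal H}$ of $\mathcal H$ in $\mathcal Y^{\mathcal X}$ is countable. Otherwise it would contain a nonempty perfect set, and splitting that set repeatedly would produce a tree. Write $\bar{\mathcal H}=\{g_1,g_2,\dots\}$. Risk is continuous on this compact set, so there is a first $g_k$ with risk $\mathrm R_D^\star$.

Choose $\eta_m\to0$ with $m\eta_m^2/2\ge|\psi(m)|+\ln(4m^2)$. Among the first $m$ of the $g_j$, output the first whose empirical risk is within $\eta_m$ of the best. Except with probability $2me^{-m\eta_m^2/2}$, all these empirical risks are within $\eta_m/2$ of their means. For large $m$ the output is then $g_k$, since its finitely many predecessors are suboptimal by a fixed amount. This proves the upper bound.

For the converse, put all the mass on a point $x$ where two hypotheses differ, with a fair label. Let $\delta_m$ be the CV-instability under this distribution. Resampling the examples one at a time shows that the less likely value of $f_S(x)$ has probability at most $m\delta_m$.

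When $\Pr(Y=1)=1/2\pm a$, that value has probability at most $m\delta_m(1+2a)^m$. For large $m$, consistency makes its probability at least $1/2$ under one of these two distributions. Since $a>0$ is arbitrary, $\delta_m\ge e^{-o(m)}$.

For the upper bound in part 2, enumerate $\mathcal X$ and take $m$ large. Put $K=\lfloor m^{1/3}\rfloor$, let $\mathcal X_0$ consist of the first $K-1$ points, and use the windows $V_0,\dots,V_{K-1}$. Some color is always free. Predict $1$ at the points of $\mathcal X_0$ whose margin lies above $V_{T(s)}$, and $-1$ elsewhere. This output is a function of $Q(s)$.

The windows lie between $\tau$ and $4K\tau=o(m)$. So each fixed point is eventually non-critical, and it receives a Bayes-optimal label with probability tending to $1$. By dominated convergence the learner is consistent and $\pi\to0$. Lemma 5.1 gives the rate.

For the converse in part 2 we may assume $0<r\le1$. We construct distributions $D_k$, sample sizes $m_k$, and a path $(x_1,y_1),(x_2,y_2),\dots$ in the tree. The support of $D_k$ will be $\{x_1,\dots,x_k\}\times\mathcal Y$, and the labels $y_1,\dots,y_k$ will be Bayes-optimal for it.

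At stage $k$ let $x_k$ be the next node. It differs from the earlier nodes, since both of its labels extend the path. Put $q_1=1$, and for $k>1$ put

$$q_k=2^{-k}\min_{l<k}\frac{r(m_l)}{m_l+1}.$$

Let $D_{k,p}$ draw from $D_{k-1}$ with probability $1-q_k$, and otherwise draw $x_k$ with $\Pr(Y=1)=p$. For every $p$, some member of $\mathcal H$ is Bayes-optimal for $D_{k,p}$.

By consistency at $p=1/4$ and $p=3/4$, for each large $m$ there is a $p\in[1/4,3/4]$ with $\Pr(f_S(x_k)=1)=1/2$. Apply Lemma 3.1 with $u=(x_k,1)$, an example of probability at least $q_k/4$. It gives $\delta_m^{\rm cv}(\mathcal A,D_{k,p})\ge c_k/\sqrt m$ for symmetric learners, and $c_k\ln m/m$ in general, with $c_k>0$ independent of $m$.

Choose $m_k>m_{k-1}$ so that this bound exceeds $2r(m_k)$. Let $D_k$ be the corresponding distribution, and let $y_k$ be a most likely label of $x_k$.

The $D_k$ converge in total variation to some $D$, which is within $r(m_k)/(m_k+1)$ of $D_k$. The CV event involves $m_k+1$ examples, so $\delta_{m_k}^{\rm cv}(\mathcal A,D)\ge r(m_k)$ for every $k$. $\square$

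Every finite class is in the first phase, however many risk minimizers it has. So are some classes of infinite VC-dimension, such as the indicators of all subsets of any one of a sequence of disjoint finite blocks of growing size. Thresholds on the rationals have VC-dimension one and are in the second phase.
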